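\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathbf E}
\newcommand{\pr}{\mathbb P}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Var}{Var}

\title{The minimax estimation of direction for generalized von Mises--Fisher distributions with an equatorial cusp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For order $\alpha<1/2$, the generalized von Mises--Fisher densities of Type I and of axial type have a cusp along the equator which makes the Fisher information about their direction infinite. We determine how accurately this direction can be estimated. The optimal rate is $N^{-1/(2\alpha+1)}$, and the limit laws are functionals of L\'evy's fractional Brownian field. A Bayes estimator is asymptotically minimax even when the order and the concentration are unknown, whereas the maximum likelihood estimator is inefficient in every dimension. For known order and concentration and growing dimension $d$, we find both risks in closed form in the whole range $N/d^{1+\alpha}\to\infty$ where consistent estimation is possible. The efficiency of maximum likelihood then tends to
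$\{(2-4\alpha)^{1-2\alpha}/(3/2-\alpha)^{3-2\alpha}\}^{1/(1+2\alpha)}$,
which approaches $16/27$ as $\alpha\to0$.
\end{abstract}

\section{Introduction}

A basic task in the analysis of spherical data is to find the preferred direction or axis of a sample. For the von Mises--Fisher and Watson distributions on the unit sphere $\Sp^{d-1}\subset\R^d$ this is a regular problem: $N$ observations give an error of order $N^{-1/2}$, and maximum likelihood is efficient \citep{MJ}.

\citet{LMC} embedded these distributions in families of arbitrary order $\alpha>0$. Two of their families are
\begin{align*}
\text{Type I, }&\mathrm{GvMF}_{1,d}(\alpha,\kappa,\mu):& f(x)&\propto\exp\Big(\frac\kappa\alpha|\mu^\T x|^\alpha\,\mathrm{sgn}(\mu^\T x)\Big),\\
\text{Axial type, }&\mathrm{GvMF}_{3,d}(\alpha,\kappa,\mu):& f(x)&\propto\exp\Big(\frac\kappa\alpha|\mu^\T x|^\alpha\Big).
\end{align*}
They fit the parameters by maximum likelihood and by moments, as a step in an entropy test, and simulate the errors for $\alpha$ and $\kappa$ when $\alpha\ge1/2$. For $\alpha<1/2$, the derivative of these densities is not square integrable near the equator $\mu^\T x=0$. The direction is then revealed mainly by the observations almost orthogonal to it.

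In this paper, we ask how accurately $\mu$ can be estimated when $\alpha<1/2$, and how much of this accuracy maximum likelihood attains. Put
\begin{equation}\label{omega}
m=d-1,\qquad H=\alpha+\frac12,\qquad \omega=\frac{(2-H)^{2-H}}{H(2-2H)^{1-H}},
\end{equation}
and let $\Lambda\asymp d^{-\alpha}$ be the explicit constant in \eqref{Lambda}. For fixed $d$, the errors are of order $(\Lambda N)^{-1/(2H)}$. We identify their limit laws and the exact minimax constant (Theorems \ref{thm:limit} and \ref{thm:minimax}). If $d\to\infty$ and $N/d^{1+\alpha}\to\infty$, then for quadratic loss (Theorem \ref{thm:main})
\[
\text{minimax risk}\sim\frac12\Big(\frac{2m}{H\Lambda N}\Big)^{1/H},\qquad
\text{risk of maximum likelihood}\sim\Big(\frac{\omega m}{\Lambda N}\Big)^{1/H}.
\]
Formally, at $H=1$ both expressions become the Cram\'er--Rao bound $m/(\Lambda N)$.

The estimation of a cusp on the real line goes back to \citet{PR} and \citet[Chapter VI]{IH}; see \citet{DKKN} for a survey. There the limit is driven by a one-parameter fractional Brownian motion, and Section \ref{sec:fixed} follows the same general scheme. Densities with jumps along a surface were treated by \citet{Er}. The limit risks of the maximum likelihood and Bayes estimators on the line are known in the Brownian case $H=1/2$, where their ratio is $26/(16\zeta(3))$ \citep{RS}. For $1/2<H<1$ they have been compared by simulation \citep{NKL}. We know of no earlier closed formula for the efficiency in this range of $H$.

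The constant $\omega$ comes from spin glass theory. The connection between high-dimensional fields with isotropic increments and spherical spin glasses is known, see \citet{FS} and \citet{Kl}, and we use the ground state formula of \citet{CS}. The minimax constant is obtained differently, by combining self-similarity with a symmetry of the posterior distribution.

Section \ref{sec:prel} collects definitions and known facts, and Section \ref{sec:lik} gives bounds for the likelihood that are uniform in the dimension. Section \ref{sec:fixed} treats a fixed sphere. The limit risks are evaluated in Section \ref{sec:risks} and transferred to spheres of growing dimension in Section \ref{sec:growing}. Numerical values are in Section \ref{sec:num}.

\section{Preliminaries}\label{sec:prel}

Let $d\ge2$ and $j\in\{1,3\}$, and let $\sigma$ be the uniform probability measure on $\Sp^{d-1}$. Put $g_\alpha(y)=|y|^\alpha\mathrm{sgn}(y)$ for $j=1$ and $g_\alpha(y)=|y|^\alpha$ for $j=3$. With $\eta=(\alpha,\kappa)$, the $\sigma$-density of $\mathrm{GvMF}_{j,d}(\alpha,\kappa,\mu)$ and its logarithm are
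\[
f_{\eta,\mu}(x)=c_{j,d}(\kappa,\alpha)\exp\Big(\frac\kappa\alpha g_\alpha(\mu^\T x)\Big),\qquad \ell_{\eta,\mu}=\log f_{\eta,\mu}.
\]
We observe independent $X_1,\dots,X_N$ with this density, where $0<\alpha<1/2$ and $\kappa>0$ are fixed. Unless stated otherwise, the positive constants $c,C$ depend only on $\eta$. In particular, $c\le f_{\eta,\mu}\le C$ for all $d$.

For $j=3$ the parameters $\pm\nu$ are identified. We use the following distance $\varrho$, with diameter $\theta_*$, and Euclidean embedding $\iota$:
\begin{align*}
j=1:&\quad \varrho(\nu,\mu)=\arccos(\nu^\T\mu),&\theta_*&=\pi,&\iota(\nu)&=\nu;\\
j=3:&\quad \varrho(\nu,\mu)=\arccos|\nu^\T\mu|,&\theta_*&=\pi/2,&\iota(\nu)&=\nu\nu^\T/\sqrt2.
\end{align*}
The loss is $L(\nu,\mu)=\|\iota(\nu)-\iota(\mu)\|^2$, that is, $\|\nu-\mu\|^2$ or $1-(\nu^\T\mu)^2$. The \emph{minimax risk} is $R_N=\inf_{\mu^*}\sup_\mu\E L(\mu^*,\mu)$, where the estimators $\mu^*$ may depend on $\eta$.

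Identify $\mu^\perp$ with $\R^m$ and put $\Exp z=\mu\cos\|z\|+z\|z\|^{-1}\sin\|z\|$ for $\|z\|\le\theta_*$. This map is $1$-Lipschitz and has Jacobian $(\sin\|z\|/\|z\|)^{m-1}$, and $\varrho(\Exp z,\mu)=\|z\|$. Uniformly in $d$, we have $\varrho(\Exp z,\Exp z')\sim\|z-z'\|$ as $z,z'\to0$, and
\begin{equation}\label{taylor}
\iota(\Exp z)=\iota(\mu)+Tz+O(\|z\|^2),\qquad L(\Exp z,\mu)=\|z\|^2+O(\|z\|^4),
\end{equation}
where $T$ is a linear isometry.

\begin{definition}
Let $\Theta$ be either $\{\eta\}$ or a compact rectangle in $(0,\infty)^2$ with $\eta$ in its interior, and let $l(\eta',\nu)=\sum_i\ell_{\eta',\nu}(X_i)$. The maximum likelihood estimator $(\hat\eta,\hat\mu)$ maximizes $l$ over $\Theta\times\Sp^{d-1}$. The likelihood ratio statistic is $\lambda_N=2\{l(\hat\eta,\hat\mu)-\max_{\eta'\in\Theta}l(\eta',\mu)\}$. The Bayes estimator $\tilde\mu$ minimizes $\|\iota(\cdot)-\bar\iota\|$, where $\bar\iota$ is the posterior mean of $\iota(\nu)$ under the uniform prior on $\Theta\times\Sp^{d-1}$.
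\end{definition}

Thus $\tilde\mu$ is the mean direction or the principal axis of the posterior, and it minimizes the posterior expected loss. Our arguments apply to any measurable choice of the optimizers. By rotation invariance, all conclusions are therefore uniform in $\mu$.

\begin{lemma}\label{lem:proj}
Write $\nu=\Exp z$ and $\tilde\mu=\Exp\tilde z$. Let $\bar z$ and $s^2$ be the posterior means of $z$ and $\|z\|^2$. Then $\|\iota(\tilde\mu)-\bar\iota\|\le Cs^2$ and $\|\tilde z-\bar z\|\le Cs^2$.
\end{lemma}
\begin{proof}
By \eqref{taylor}, $\|\iota(\Exp\bar z)-\bar\iota\|\le Cs^2$, which gives the first bound. Also $\|\tilde z\|\le\frac\pi2\|\iota(\tilde\mu)-\iota(\mu)\|\le\pi\|\bar\iota-\iota(\mu)\|\le\pi s$. Applying \eqref{taylor} to $\tilde z$ gives the second bound.
\end{proof}

\begin{definition}
Put $D(u)=\|u\|^{2H}$. L\'evy's fractional Brownian field is the continuous centred Gaussian field $B$ on $\R^m$ with $B(0)=0$ and $\E(B(u)-B(v))^2=D(u-v)$. We set
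\[
W=B-\tfrac12D,\quad F=\log\int e^{W}du,\quad p=e^{W-F},\quad \hat u=\arg\max W,\quad \tilde u=\int u\,p(u)\,du.
\]
\end{definition}

These objects exist by Lemma \ref{lem:local} below. The maximizer is almost surely unique because all increments of $W$ have positive variance \citep[Lemma 2.6]{KP}.

Besides standard concentration and comparison inequalities, for which see \citet{BLM}, we need the following result.

\begin{theorem}[{\citealp[Theorem 1]{CS}}]\label{thm:CS}
Let $\xi$ be a polynomial of degree at least two with non-negative coefficients and $\xi(0)=0$. Let $G$ be a centred Gaussian field on $\Sp^{m-1}$ with covariance $\xi(u^\T v)$. Then
\[
\lim_{m\to\infty}\frac{\E\max G}{\sqrt m}=\inf_\varphi\mathcal Q_\xi(\varphi),\qquad
\mathcal Q_\xi(\varphi)=\frac12\xi'(0)\varphi(0)+\frac12\int_0^1\Big(\xi''\varphi+\frac1\varphi\Big)dq,
\]
where $\varphi$ ranges over the continuous concave non-increasing functions $[0,1]\to(0,\infty)$.
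\end{theorem}

Chen and Sen write $\varphi$ as a constant minus the integral of a non-decreasing function. They also have an external field of strength $\sqrt{\xi'(0)}$ in place of the linear part of $G$. This is equivalent by rotation invariance, since a standard Gaussian vector in $\R^m$ has norm $\sqrt m+O(1)$ in $L^1$.

\section{Likelihood of generalized von Mises--Fisher distributions}\label{sec:lik}

In this section $\eta$ is known and only the direction varies. Define
\begin{equation}\label{Lambda}
J=\int_\R(g_\alpha(s+1)-g_\alpha(s))^2ds,\qquad
\Lambda=c_{j,d}(\kappa,\alpha)\,\frac{\kappa^2J}{\pi\alpha^2}\,\frac{\Gamma(1+\alpha)\Gamma(d/2)}{\Gamma(d/2+\alpha)}.
\end{equation}
The integral is finite because $\alpha<1/2$, and $cd^{-\alpha}\le\Lambda\le Cd^{-\alpha}$.

\subsection{Moments}

\begin{lemma}\label{lem:cusp}
Let $\theta=\varrho(\nu,\nu')$ and $\Delta=\ell_{\eta,\nu'}-\ell_{\eta,\nu}$. Then
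\[
|\Delta|\le C\theta^\alpha,\qquad\int|\Delta|\,d\sigma\le C\theta,\qquad c\Lambda\theta^{2H}\le\int\Delta^2d\sigma\le C\Lambda\theta^{2H}.
\]
Moreover, $\E\Delta^2(X_1)\sim\Lambda\theta^{2H}$ as $\nu,\nu'\to\mu$, uniformly in $d$.
\end{lemma}
\begin{proof}
Project $x$ on a plane containing $\nu,\nu'$, and use polar coordinates in which $\nu^\T x=\rho\sin\phi$ and $\nu'^\T x=\rho\sin(\phi+\theta)$. For $j=3$ we first change the sign of $\nu'$ if necessary. Under $\sigma$, the angle $\phi$ is uniform and independent of $\rho$, and $\int\rho^{2\alpha}d\sigma=\Gamma(1+\alpha)\Gamma(d/2)/\Gamma(d/2+\alpha)$. We have
\[
\Delta=\frac\kappa\alpha\rho^\alpha h_\theta(\phi),\qquad h_\theta(\phi)=g_\alpha(\sin(\phi+\theta))-g_\alpha(\sin\phi).
\]
The function $g_\alpha\circ\sin$ is $\alpha$-H\"older and has bounded variation over a period. This proves the first two bounds.

The function $h_\theta^2$ is $\pi$-periodic. For $\theta\le1/2$ and $|\theta s|\le\pi/2$, the H\"older bound and the mean value theorem give $|h_\theta(\theta s)|\le C\theta^\alpha\min(1,|s|^{\alpha-1})$. By dominated convergence, as $\theta\to0$,
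\begin{equation}\label{dom}
\theta^{-2H}\int_{-\pi/2}^{\pi/2}h_\theta^2\,d\phi\to J,\qquad
\theta^{-2H}\int_{-\pi/2}^{\pi/2}h_\theta^2\,|\sin\phi|^\alpha d\phi\to0.
\end{equation}
The first integral is continuous and positive for $\theta\in(0,\theta_*]$, so the two-sided bound follows. Finally, $f_{\eta,\mu}/f_{\eta,\nu}\to1$ uniformly as $\nu\to\mu$, and $f_{\eta,\nu}=c_{j,d}\{1+O(|\sin\phi|^\alpha)\}$. Hence \eqref{dom} gives the last assertion.
\end{proof}

Introduce the scales and the balls
\[
\delta=(\Lambda N)^{-1/(2H)},\qquad\varepsilon=\delta m^{1/(2H)},\qquad U_r=\{u\in\R^m:D(u)\le rm\}.
\]
On $\mathcal U=\{\|u\|\le\theta_*/\delta\}$ put
\[
\Delta_u=\ell_{\eta,\Exp\delta u}-\ell_{\eta,\mu},\qquad W_N(u)=\sum_{i=1}^N\Delta_u(X_i),\qquad B_N=W_N-\E W_N.
\]
If $\Delta$ is the logarithm of the ratio of a density to the true one and $|\Delta|\le b$, then $\E e^\Delta=1$, and so
\begin{equation}\label{KL}
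\tfrac12e^{-b}\,\E\Delta^2\le-\E\Delta=\E(e^\Delta-1-\Delta)\le\tfrac12e^{b}\,\E\Delta^2.
\end{equation}
Lemma \ref{lem:cusp} therefore gives $-CD\le\E W_N\le-cD$ on $\mathcal U$. If $\varepsilon\to0$ and $r$ is fixed, it also gives, uniformly in $u,v\in U_r$,
\begin{equation}\label{mom}
\sup_x|\Delta_u(x)|\to0,\quad N\E\Delta_u=-\tfrac12D(u)+o(m),\quad N\E(\Delta_u-\Delta_v)^2=D(u-v)+o(m).
\end{equation}

\subsection{Maximal inequalities}

Let $a$ be the radius of the ball $U_r\cap\mathcal U$. For $k\ge0$, choose a $2^{-k}a$-net $\mathcal N_k$ of this ball with at most $(3\cdot2^k)^m$ points, where $\mathcal N_0=\{0\}$. Let $[u]_k$ be a point of $\mathcal N_k$ nearest to $u$.

\begin{lemma}\label{lem:chain}
For $r>0$, $y\ge1$ and $k\ge0$, with probability at least $1-e^{-my}$,
\begin{equation}\label{chain}
\sup_{u\in U_r\cap\mathcal U}|B_N(u)-B_N([u]_k)|\le Cm(k+1)2^{-k\alpha}(\sqrt{ry}+y).
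\end{equation}
For every $b>0$ there is a random variable $K\ge0$ such that
\begin{equation}\label{env}
|B_N|\le mK+bD\ \text{ on }\mathcal U,\qquad\pr(K>C_by)\le2e^{-my}\quad(y\ge1).
\end{equation}
Both statements also hold for $B$, with $\mathcal U=\R^m$.
\end{lemma}
\begin{proof}
There are at most $(6\cdot2^i)^{2m}$ pairs $([u]_i,[u]_{i+1})$, and the two points of a pair are within distance $2^{1-i}a$. By Lemma \ref{lem:cusp}, the corresponding increment of $B_N$ has variance at most $C2^{-2iH}rm$. Its summands are bounded by $C2^{-i\alpha}$, because $\delta a\le\pi$. Put $x_i=7(i+1)my$. By Bernstein's inequality, the increment exceeds
\[
C\big(2^{-iH}\sqrt{rmx_i}+2^{-i\alpha}x_i\big)
\]
in absolute value with probability at most $2e^{-x_i}$. For $B$ the same follows from the Gaussian tail bound. Since $\sum_{i\ge0}2(6\cdot2^i)^{2m}e^{-x_i}\le e^{-my}$, summation over $i\ge k$ proves \eqref{chain}.

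Now apply \eqref{chain} with $k=0$, $r=2^n$ and $y+n$ in place of $y$, for $n=0,1,\dots$. Outside an event of probability $2e^{-my}$, we get $|B_N|\le bm2^{n-1}+C_bmy$ on $U_{2^n}\cap\mathcal U$ for all $n$. This implies \eqref{env}.
\end{proof}

The posterior density of $u$ on $\mathcal U$ is $p_N=e^{W_N-F_N}w$, where
\[
w(u)=\Big(\frac{\sin\|\delta u\|}{\|\delta u\|}\Big)^{m-1},\qquad F_N=\log\int_{\mathcal U}e^{W_N}w\,du.
\]
Note that $w\le1$, and $w(u)\ge e^{-m\|\delta u\|^2}$ when $\|\delta u\|\le1$.

\begin{lemma}\label{lem:local}
Let $\varepsilon\le1$. There is a variable $K$ with the tail in \eqref{env} such that every maximizer of $W_N$ lies in $U_{CK}$, and
\[
|F_N-\log\mathrm{vol}\,U_1|\le mK,\qquad\int_{\mathcal U\setminus U_r}p_N\,du\le e^{-m(cr-2K)}\quad(r>0).
\]
The same holds for $W$, $F$ and $p$. In particular, $D/m$ evaluated at a maximizer or at a posterior draw has moments of every order bounded uniformly in $N$ and $d$.
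\end{lemma}
\begin{proof}
Taking $b$ small in \eqref{env}, we get $-mK-CD\le W_N\le mK-2cD$. As $W_N(0)=0$, the first claim follows. Integration over $U_1$ gives $e^{F_N}\ge e^{-m(K+C)}\mathrm{vol}\,U_1$. On the other hand,
\[
\int_{\mathcal U}e^{W_N+cD}du\le e^{mK}(cm)^{-m/(2H)}\Gamma\Big(1+\frac m{2H}\Big)\mathrm{vol}\,U_1\le e^{m(K+C)}\mathrm{vol}\,U_1.
\]
Replace $K$ by $K+C$. Then the bound for $F_N$ holds and $\int e^{cD}p_N\,du\le e^{2mK}$. Markov's inequality completes the proof, which applies equally to $W$.
\end{proof}

\section{Estimation of parameters}\label{sec:fixed}

In this section $d$ is fixed, $N\to\infty$, and constants may depend on $d$ and $\Theta$. Write $\hat\mu=\Exp\delta\hat u_N$ and $\tilde\mu=\Exp\delta\tilde u_N$. Let $\dot\ell$ be the gradient of $\ell$ in $\eta$ and $I=\E\dot\ell_{\eta,\mu}\dot\ell_{\eta,\mu}^\T$. This matrix is positive definite, since $1$, $g_\alpha(y)$ and $g_\alpha(y)\log|y|$ are linearly independent.

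\begin{theorem}\label{thm:limit}
Let $\Theta$ be a rectangle, and let $Z\sim N(0,I)$ be independent of $W$. Then
\[
\big(\sqrt N(\hat\eta-\eta),\ \hat u_N,\ \tilde u_N,\ \lambda_N\big)\xrightarrow{d}\big(I^{-1}Z,\ \hat u,\ \tilde u,\ 2\max W\big),
\]
and all moments of the first three components converge. For $\Theta=\{\eta\}$ the same holds with the first component omitted.
\end{theorem}
\begin{proof}
Put $Y_N(t,u)=l(\eta+t/\sqrt N,\Exp\delta u)-l(\eta,\mu)$. For $\Theta=\{\eta\}$, take $t=0$ throughout.

First we bound the mean. Let $A=\|\ell_{\eta',\nu}-\ell_{\eta,\mu}\|_2$, with the norm of $L^2(\sigma)$. The two functions are increasing in $\nu^\T x$ and $\mu^\T x$ respectively, or in their absolute values. For given marginals, the monotone coupling minimizes the $L^2$ distance. Therefore
\[
A\ge\|\ell_{\eta',\mu}-\ell_{\eta,\mu}\|_2=\|\ell_{\eta',\nu}-\ell_{\eta,\nu}\|_2\ge c\|\eta'-\eta\|,
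\]
where the last step uses $I>0$, identifiability and the compactness of $\Theta$. The triangle inequality then gives $2A\ge\|\ell_{\eta,\nu}-\ell_{\eta,\mu}\|_2$. By Lemma \ref{lem:cusp} and \eqref{KL},
\begin{equation}\label{meanY}
\E Y_N(t,u)\le-c(\|t\|^2+D(u)).
\end{equation}

Next, let $Z_N(\eta',\nu)=N^{-1/2}\sum_i\{\dot\ell_{\eta',\nu}(X_i)-\E\dot\ell_{\eta',\nu}(X_i)\}$. Then
\begin{equation}\label{decomp}
Y_N(t,u)-\E Y_N(t,u)=B_N(u)+\int_0^1t^\T Z_N(\eta+st/\sqrt N,\Exp\delta u)\,ds.
\end{equation}
The map $(\eta',\nu)\mapsto\dot\ell_{\eta',\nu}$ is bounded and H\"older continuous in the supremum norm. By Hoeffding's inequality and Dudley's bound, $Z_N$ is asymptotically equicontinuous and $\sup\|Z_N\|$ is bounded in every $L^n$.

For bounded $(t,u)$, each summand of $Y_N$ equals $\Delta_u+N^{-1/2}(t^\T\dot\ell_{\eta,\mu}+o(1))$, uniformly. The cross terms between the two parts vanish in the limit, because $\sqrt N\,\E|\Delta_u|=O(\sqrt N\delta)\to0$ by Lemma \ref{lem:cusp} and $H<1$. Thus \eqref{KL} and \eqref{mom} give $\E Y_N\to-\frac12t^\T It-\frac12D(u)$ locally uniformly. Lindeberg's theorem gives the finite-dimensional convergence of $(Z_N(\eta,\mu),B_N)$ to $(Z,B)$. By \eqref{chain} and \eqref{decomp},
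\begin{equation}\label{weak}
Y_N(t,u)\xrightarrow{d}t^\T Z-\tfrac12t^\T It+W(u)
\end{equation}
in the uniform norm on every compact set.

Finally, \eqref{env}, \eqref{meanY} and \eqref{decomp} provide variables $K_N$, bounded in every $L^n$, such that $Y_N\le K_N-c(\|t\|^2+D(u))$ everywhere and $Y_N\ge-K_N$ on the unit ball. With this envelope, \eqref{weak} yields the joint convergence of the maximizer, the maximum, the maximum over $u=0$, and the integrals of $e^{Y_N}w$ and $ue^{Y_N}w$. As in Lemma \ref{lem:local}, the envelope also bounds all moments of the maximizer and of a posterior draw of $u$. By Lemma \ref{lem:proj}, $\tilde u_N$ differs from the posterior mean of $u$ by $O(\delta)$ in every $L^n$.
\end{proof}

\begin{theorem}\label{thm:minimax}
For either choice of $\Theta$,
\[
R_N\sim\E L(\tilde\mu,\mu)\sim(\Lambda N)^{-1/H}\E\|\tilde u\|^2,\qquad\E L(\hat\mu,\mu)\sim(\Lambda N)^{-1/H}\E\|\hat u\|^2.
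\]
\end{theorem}
\begin{proof}
The risks of $\tilde\mu$ and $\hat\mu$ follow from Theorem \ref{thm:limit} and \eqref{taylor}. For $\Theta=\{\eta\}$, the estimator $\tilde\mu$ minimizes the average of the risk over $\mu$. Hence $R_N$ lies between its average risk and its maximal risk.
\end{proof}

\begin{remark}
The sample mean direction and the principal axis of the sample orientation tensor converge at the rate $N^{-1/2}$. The method of moments therefore has efficiency zero for $\mu$.
\end{remark}

\section{Limit risks}\label{sec:risks}

We now evaluate $\E\|\tilde u\|^2$ and $\E\|\hat u\|^2$. Let $S$ be a random point with conditional density $p$ given $W$. The next lemma is a form of the Nishimori identity of statistical physics. For versions on the line, see \citet{NKL} and \citet{DY}.

\begin{lemma}\label{lem:shift}
The random functions $p(S+\cdot)$ and $p$ have the same law. Consequently,
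\begin{equation}\label{pyth}
\E\|\tilde u\|^2=\tfrac12\E\|S\|^2,\qquad\E\|\hat u\|^2=\E\|\tilde u\|^2+\E\|\hat u-\tilde u\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Under the probability measure $e^{W(v)}d\pr$, the field $W(u)$ keeps its covariance and has mean $\frac12D(v)-\frac12D(u-v)$. Under this measure, $W(v+\cdot)-W(v)$ therefore has the original law of $W$, and $p(v+\cdot)$ has the original law of $p$. Since $p(v)=e^{W(v)}p(0)$, for every measurable $\Phi\ge0$,
\[
\E\Phi(p(S+\cdot))=\int\E\big[e^{W(v)}p(0)\Phi(p(v+\cdot))\big]dv=\int\E[p(-v)\Phi(p)]\,dv=\E\Phi(p).
\]
Taking barycentres gives $\E\|\tilde u\|^2=\E\|\tilde u-S\|^2=\E\|S\|^2-\E\|\tilde u\|^2$. Taking modes gives $\E\|\hat u\|^2=\E\|\hat u-S\|^2=\E\|\hat u-\tilde u\|^2+\E\|\tilde u-S\|^2$.
\end{proof}

\subsection{Bayes estimation}

\begin{theorem}\label{thm:bayes}
For every $m\ge1$ we have $\E\|S\|^{2H}=2m/H$, and
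\[
\frac12\Big(\frac{2m}H\Big)^{1/H}\le\E\|\tilde u\|^2\le\frac12\Big(\frac{2m}H\Big)^{1/H}(1+Cm^{-1/4}).
\]
\end{theorem}
\begin{proof}
For $s>0$ put
\[
W_s=sB-\tfrac12s^2D=sW+\tfrac12s(1-s)D,\qquad F^{(s)}=\log\int e^{W_s}du.
\]
By self-similarity, $W_s$ has the law of $W(s^{1/H}\cdot)$. Hence
\begin{equation}\label{scale}
F^{(s)}\stackrel d=F-\frac mH\log s.
\end{equation}
By the definition of $S$, the variable
\begin{equation}\label{V}
V_s=(s-1)W(S)+\tfrac12s(1-s)D(S)-F^{(s)}+F
\end{equation}
satisfies $\E e^{V_s}=1$. Also $W(S)=\log p(S)-\log p(0)$. By Lemma \ref{lem:shift}, both logarithms have the law of $-F$, which is square integrable by Lemma \ref{lem:local}. So, with $\|\cdot\|_2$ now the norm of $L^2(\pr)$,
\[
\E W(S)=0,\qquad\|W(S)\|_2\le2\sqrt{\Var F}.
\]
Jensen's inequality gives $\E V_s\le0$, that is,
\[
\tfrac12s(1-s)\E D(S)+\frac mH\log s\le0\qquad(s>0).
\]
The left side vanishes at $s=1$, so its derivative there is zero. This proves $\E D(S)=2m/H$.

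Next we show that $\Var F\le2m/H$. For finitely many points $u_i$, with probability weights $p_i\propto e^{W(u_i)}$, the Gaussian Poincar\'e inequality gives
\[
\Var\log\sum_ie^{W(u_i)}\le\E\sum_{i,k}p_ip_k\,\mathrm{Cov}(B(u_i),B(u_k))\le\E\sum_ip_iD(u_i).
\]
Passing to the limit in Riemann sums over $U_r$, we obtain
\[
\Var\log\int_{U_r}e^Wdu\le\E\frac{\int_{U_r}Dp\,du}{\int_{U_r}p\,du}\le\E D(S).
\]
Let $r\to\infty$ and use dominated convergence.

For $0<s<1$, formula \eqref{V} gives $0\le\frac12s(1-s)D(S)\le V_s^++|W(S)|+|F^{(s)}-F|$. Since $\E(V_s^+)^2\le2\E e^{V_s}=2$, we deduce from \eqref{scale} that
\[
\tfrac12s(1-s)\|D(S)\|_2\le\frac mH\log\frac1s+C\sqrt m.
\]
The choice $s=1-\frac12m^{-1/4}$ yields $\|D(S)\|_2\le(2m/H)(1+Cm^{-1/4})$. As $1<1/H<2$, we have $(\E D(S))^{1/H}\le\E\|S\|^2\le\|D(S)\|_2^{1/H}$. Now apply \eqref{pyth}.
\end{proof}

\subsection{Maximum likelihood estimation}

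\begin{proposition}
For every $m\ge1$ we have $\E\|\hat u\|^2>\E\|\tilde u\|^2$.
\end{proposition}
\begin{proof}
Otherwise $\hat u=\tilde u$ almost surely, by \eqref{pyth}. Choose a closed ball $A$ with $0\notin A$ and $\pr(\hat u\notin A)>0$, and a non-zero smooth function $\psi\ge0$ supported in $A$. The spectral density of $B$ is proportional to $\|k\|^{-2H-m}$. Since $\psi(0)=0$ and the Fourier transform of $\psi$ decreases rapidly, $\psi$ belongs to the Cameron--Martin space of $B$. So $W-\psi$ and $W$ have equivalent laws, and the mode and the barycentre of $e^{W-\psi}$ also coincide almost surely.

On the event $\{\hat u\notin A\}$, the mode of $e^{W-\psi}$ is $\hat u$. Subtracting the two barycentre equations gives
\[
\int_A(u-\hat u)e^{W}(1-e^{-\psi})\,du=0.
\]
This is impossible, because a hyperplane strictly separates $\hat u$ from $A$.
\end{proof}

\begin{lemma}\label{lem:max}
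As $m\to\infty$, we have $m^{-1/2}\,\E\max_{\|u\|\le1}B(u)\to\sqrt\omega$.
\end{lemma}
\begin{proof}
Let $M_m=\E\max_{\Sp^{m-1}}B$. The map $u\mapsto(u,\sqrt{1-\|u\|^2})$ does not decrease distances. By the Sudakov--Fernique inequality, the expected maximum over the ball lies between $M_m$ and $M_{m+1}$. It suffices to study $M_m$.

On $\Sp^{m-1}$, the field $B$ has the same increments as the field with covariance $\xi(u^\T v)$, where
\[
\xi(q)=2^{H-1}\{1-(1-q)^H\}.
\]
The Taylor coefficients of $\xi$ are non-negative and summable. Let $\xi_n$ be its Taylor polynomial of degree $n$. The field with covariance $\xi-\xi_n$ has increment variances at most $\min\{D(u-v),b_n^2\}$, where $b_n^2=4(\xi-\xi_n)(1)\to0$. By Dudley's bound, its expected maximum is at most
\[
C\sqrt m\int_0^{b_n}\sqrt{\log(1+2s^{-1/H})}\,ds.
\]
In view of Theorem \ref{thm:CS}, it remains to prove that $\inf\mathcal Q_{\xi_n}\to\sqrt\omega$.

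The function $\xi'(q)/q$ attains its minimum on $(0,1)$ at $q_0=1/(2-H)$, where it equals $\xi''(q_0)$. Since $\xi''(q)=2^{H-1}H(1-H)(1-q)^{H-2}$, we have
\begin{equation}\label{value}
q_0\sqrt{\xi''(q_0)}+\int_{q_0}^1\sqrt{\xi''}\,dq=\sqrt{2^{H-1}H(1-H)}\,(1-q_0)^{H/2}\Big(\frac1{1-H}+\frac2H\Big)=\sqrt\omega.
\end{equation}
For the upper bound we take the trial function $\varphi_*(q)=\xi''(\max(q,q_0))^{-1/2}$, as in \citet[Proposition 2]{CS}. It is concave and non-increasing. Adding a positive constant to it and letting the constant tend to zero, we get $\inf\mathcal Q_{\xi_n}\le\mathcal Q_{\xi_n}(\varphi_*)\le\mathcal Q_\xi(\varphi_*)=\sqrt\omega$.

For the lower bound, let $a_n=\min_{0<q\le q_0}\xi_n'(q)/q$. Then $a_n\to\xi''(q_0)$, because $\xi_n'/\xi'\to1$ uniformly on $[0,q_0]$. For a positive non-increasing $\varphi$, integration by parts and the inequality $\xi_n'(q)\ge a_nq$ give
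\[
\xi_n'(0)\varphi(0)+\int_0^{q_0}\xi_n''\varphi\,dq\ge a_n\int_0^{q_0}\varphi\,dq.
\]
By the arithmetic--geometric mean inequality, $\mathcal Q_{\xi_n}(\varphi)\ge q_0\sqrt{a_n}+\int_{q_0}^1\sqrt{\xi_n''}\,dq$. The right side tends to \eqref{value} by monotone convergence.
\end{proof}

\begin{theorem}\label{thm:mle}
As $m\to\infty$, both $D(\hat u)/m$ and $2\max W/m$ tend to $\omega$ in probability, and $\E\|\hat u\|^2\sim(\omega m)^{1/H}$.
\end{theorem}
\begin{proof}
Let $A(r)=m^{-1}\max_{U_r}(W+\frac12D)$. It has the law of $\sqrt{r/m}\max_{\|u\|\le1}B$, and the last maximum has variance at most one. By Lemma \ref{lem:max},
\begin{equation}\label{profile}
A(r)\to\sqrt{\omega r}\quad\text{in probability for every }r>0.
\end{equation}
The convergence is locally uniform, since $A$ is non-decreasing and $A(0)=0$. For every $r$ we have $A(r)-r/2\le\max W/m$, with equality at $r=D(\hat u)/m$. This value of $r$ has bounded moments by Lemma \ref{lem:local}. The function $\sqrt{\omega r}-r/2$ has the unique maximizer $\omega$ and the maximum $\omega/2$. All the assertions follow.
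\end{proof}

\section{Spheres of growing dimension}\label{sec:growing}

So far we have let $N\to\infty$ first and $d\to\infty$ afterwards. In this section we show that the same constants are valid whenever
\begin{equation}\label{regime}
d\to\infty,\qquad N/d^{1+\alpha}\to\infty.
\end{equation}
Then $\varepsilon^{2H}=m/(\Lambda N)\to0$ and $m/N\to0$. We compare $W_N$ with $W$ by Lindeberg's replacement method, as is done for spin glasses by \citet{CH}.

\begin{lemma}\label{lem:univ}
Assume \eqref{regime} and fix $r,\beta>0$. For any deterministic non-zero finite measures $\tau=\tau_N$ on $U_r$,
\[
\log\int e^{\beta W_N}d\tau=\E\log\int e^{\beta W}d\tau+o_\pr(m).
\]
\end{lemma}
\begin{proof}
Constants here may depend on $r$ and $\beta$. Let $Q$ be a probability measure on $U_r$ and let $h$ be continuous. For $0\le s\le1$, the third derivative of $\log\int e^{sh}dQ$ is a third central moment under the tilted measure. Its absolute value is at most $8\int|h|^3e^{|h|}dQ\int e^{|h|}dQ\le8\int|h|^3e^{2|h|}dQ$. Therefore
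\begin{equation}\label{cum}
\log\int e^hdQ=\int h\,dQ+\frac14\iint(h(u)-h(v))^2Q(du)Q(dv)+O\Big(\int|h|^3e^{2|h|}dQ\Big).
\end{equation}

Write $W=\sum_{i=1}^N\Gamma_i$, where the $\Gamma_i$ are independent copies of $N^{-1/2}B-D/(2N)$, independent of the sample. Replace the summands $\Delta_u(X_i)$ of $W_N$ by $\Gamma_i(u)$ one at a time. At step $i$, let $Q$ be $\tau$ weighted by the exponential of $\beta$ times the other $N-1$ summands, and normalized. It is independent of $X_i$ and $\Gamma_i$. Apply \eqref{cum} to $h=\beta\Delta_\cdot(X_i)$ and to $h=\beta\Gamma_i$. By \eqref{mom}, the expectations of the first two terms agree up to $o(m/N)$. The expected remainders are $o(m/N)$ and $O((m/N)^{3/2})$. These bounds are uniform in $Q$, so the expectations of the two logarithms differ by $o(m)$.

Deleting the $i$th summand changes $\log\int e^{\beta W_N}d\tau$ by at most $C\int|\Delta_u(X_i)|Q(du)$, for a probability measure $Q$ independent of $X_i$. The mean square of this change is $O(m/N)$. By the Efron--Stein inequality, the variance of the logarithm is $O(m)$.
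\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\alpha<1/2$ and $\kappa>0$ be fixed and known, and assume \eqref{regime}. Then, for both Type I and the axial type,
\[
R_N\sim\E L(\tilde\mu,\mu)\sim\frac12\Big(\frac{2m}{H\Lambda N}\Big)^{1/H},\qquad
\E L(\hat\mu,\mu)\sim\Big(\frac{\omega m}{\Lambda N}\Big)^{1/H},
\]
and $\lambda_N/m\to\omega$ in probability. In particular,
\begin{equation}\label{eff}
\frac{R_N}{\E L(\hat\mu,\mu)}\to\left(\frac{(4-4H)^{1-H}}{(2-H)^{2-H}}\right)^{1/H}.
\end{equation}
\end{theorem}
\begin{proof}
We begin with maximum likelihood. Fix $r$, and apply Lemma \ref{lem:univ} to the measure with mass $e^{\beta D(u)/2}$ at each $u\in\mathcal N_k$. The logarithm of a sum over $\mathcal N_k$ differs from that of its largest term by at most $m\log(3\cdot2^k)$. Also $W_N+\frac12D=B_N+o(m)$ on $U_r$, by \eqref{mom}. Using \eqref{chain} for $B_N$ and for $B$, we obtain
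\[
\frac1m\Big|\max_{U_r}(W_N+\tfrac12D)-\E\max_{U_r}B\Big|\le\frac{\log(3\cdot2^k)}\beta+C_r(k+1)2^{-k\alpha}+o_\pr(1).
\]
Choose $k$ and then $\beta$ large. By Lemma \ref{lem:max}, relation \eqref{profile} holds with $W_N$ in place of $W$. The rest of the proof of Theorem \ref{thm:mle} uses only \eqref{profile} and Lemma \ref{lem:local}. Together with \eqref{taylor}, it gives the assertions about $\hat\mu$ and $\lambda_N$.

We turn to the Bayes estimator. Let $S_N$ be a draw from $p_N$ and $\nu=\Exp\delta S_N$. By Lemma \ref{lem:local}, we can fix $r$ so that the masses of $U_r$ under $p_N$ and $p$ tend to one in probability. The same lemma and its proof give $0\le F-\log\int_{U_r}e^Wdu\le2mK$ for $r\ge1$, so this difference has mean $o(m)$. Moreover $\log w=o(m)$ on $U_r$. Thus Lemma \ref{lem:univ} gives
\begin{equation}\label{FN}
F_N=\E F+o_\pr(m).
\end{equation}

Let $\Pi$ be the posterior density of the direction with respect to $\sigma$. If $\mu$ is drawn from $\sigma$, then $\mu$ and $\nu$ are independent and identically distributed given the sample. So $\Pi(\mu)$ and $\Pi(\nu)$ have the same law. By rotation invariance, this remains true for each fixed $\mu$. Now $\log\Pi(\mu)$ differs from $-F_N$ by a deterministic constant. By \eqref{FN}, both $\log\Pi(\mu)$ and $\log\Pi(\nu)$ lie within $o_\pr(m)$ of the same number. Hence
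\begin{equation}\label{WS}
W_N(S_N)=\log\Pi(\nu)-\log\Pi(\mu)=o_\pr(m).
\end{equation}

Fix $s>0$, and apply Lemma \ref{lem:univ} with $\beta=s$ and $d\tau=e^{s(1-s)D/2}du$. By \eqref{FN} and \eqref{scale},
\[
\log\int_{U_r}e^{(s-1)W_N+s(1-s)D/2}p_N\,du\le\E F^{(s)}-\E F+o_\pr(m)=-\frac mH\log s+o_\pr(m).
\]
Markov's inequality, applied conditionally on the sample, and \eqref{WS} give
\[
\tfrac12s(1-s)D(S_N)\le-\frac mH\log s+o_\pr(m).
\]
This is an upper bound for $D(S_N)$ when $s<1$ and a lower bound when $s>1$. Letting $s\uparrow1$ and $s\downarrow1$, we find that $D(S_N)/m\to2/H$ in probability. By Lemma \ref{lem:local} and \eqref{taylor},
\[
\E L(\nu,\mu)\sim\varepsilon^2(2/H)^{1/H}.
\]

Conditional independence and rotation invariance also give $\E\|\bar\iota-\iota(\mu)\|^2=\frac12\E L(\nu,\mu)$. By Lemmas \ref{lem:proj} and \ref{lem:local}, $\E\|\iota(\tilde\mu)-\bar\iota\|^2=O(\varepsilon^4)$. This proves the formula for the risk of $\tilde\mu$. The formula for $R_N$ follows as in Theorem \ref{thm:minimax}, and \eqref{eff} follows from \eqref{omega}.
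\end{proof}

\begin{remark}
The sample size condition in \eqref{regime} is necessary for consistency. Suppose that $N=O(d^{1+\alpha})$. For a small fixed $\theta$, the cap of radius $\theta$ contains $2^m$ points at mutual distances at least $\theta/4$. By Lemma \ref{lem:cusp} and \eqref{KL}, the Kullback--Leibler divergences between the corresponding samples are at most $CN\Lambda\theta^{2H}\le m/4$. Fano's inequality then keeps $R_N$ away from zero as $d\to\infty$.
\end{remark}

\section{Numerical values}\label{sec:num}

Table \ref{tab} evaluates \eqref{omega} and \eqref{eff}. Neither quantity depends on $\kappa$ or on the type of the distribution.

\begin{table}[h]
\centering
\begin{tabular}{l|cccccc}
$\alpha$&$\downarrow0$&$0.1$&$0.2$&$0.3$&$0.4$&$\uparrow1/2$\\\hline
Efficiency of $\hat\mu$&$16/27$&$0.624$&$0.664$&$0.719$&$0.804$&$1$\\
$\omega=\lim\lambda_N/(d-1)$&$\sqrt{27/2}$&$2.919$&$2.342$&$1.869$&$1.449$&$1$
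\end{tabular}
\caption{Limits under condition \eqref{regime}.}\label{tab}
\end{table}

The second row matters for confidence regions. We have $\omega>1$ for all $\alpha\in(0,1/2)$, whereas every fixed quantile of $\chi^2_{d-1}$ is asymptotic to $d-1$. Under \eqref{regime}, the likelihood ratio region for $\mu$ with the usual chi-squared calibration therefore has coverage tending to zero. For fixed $d$, Theorem \ref{thm:limit} gives the correct reference law, that of $2\max W$, which depends only on $\alpha$ and $d$.

\end{document}
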